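\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\beq}{\beta_{eq}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{An Elementary Proof of the Two Thresholds\\ of the Mean-Field SAIS Epidemic Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An epidemic changes the behavior of the people it threatens. In the Susceptible-Alert-Infected-Susceptible (SAIS) model, an individual with infected neighbors may become alert, and is then harder to infect. Sahneh and Scoglio found that the mean-field equations of this model have two thresholds, and used center manifold theory to argue that small infections die out below the second one. We give an elementary proof. Subtracting a constant multiple of the alert equation from the infection equation leaves exactly the vector field of a Susceptible-Infected-Susceptible (SIS) model with a reduced infection rate. One integration then shows that, strictly below the second threshold, the infection dies out on every finite graph and from every initial state. The same identity gives the steady states. For strongly connected graphs, we also prove die-out at the second threshold and convergence to the endemic state beyond it. The last result assumes that the initial infection is nonzero and that the initial alert probabilities do not exceed an explicit bound.
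\end{abstract}

\section{Introduction}

People who see infection around them take precautions, and these precautions alter the course of the epidemic. A basic question is whether such a response can end an outbreak that would otherwise become endemic. The answer depends on the strength of the response and on the contact network.

Without a behavioral response, the picture is classical. Lajmanovich and Yorke \cite{LY} determined the global dynamics of the SIS equations for interacting groups. Van Mieghem \emph{et al.} \cite{VM} obtained equations of this form as a mean-field approximation of a Markov process on a graph. They have a single threshold, the reciprocal of the spectral radius of the adjacency matrix.

Sahneh and Scoglio \cite{SS} added an alert compartment and found a second threshold; see also \cite{SCS}. Their central result \cite[Theorem 3]{SS} states that small infections die out below it. The difficulty is that the disease-free equilibria form a continuum, part of which is unstable between the thresholds. Their argument uses a change of coordinates, a center manifold reduction, LaSalle's principle and a perturbation step. Preciado \emph{et al.} \cite{PSS} stated the die-out criterion for node-dependent rates, and a multilayer variant was treated in \cite{SVMS}. Both derive the threshold from a bifurcation of the equilibrium equations, which does not by itself control the trajectories. The closest global result is due to Juher \emph{et al.} \cite[Theorem 4.2]{JKS}. They found the complete phase portrait when the graph is regular and all nodes start in the same state, so that the system is planar. We know of no earlier proof of die-out between the thresholds that covers general graphs and all initial states.

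This paper makes two contributions. 1) We prove the die-out theorem of \cite{SS} in a few lines, for every graph and without the smallness assumption. The proof consists of one identity, one integration and a geometric series. The theorems of \cite{SS} on exponential die-out and on steady states are also reproved. 2) On strongly connected graphs, the same identity gives die-out at the second threshold. Beyond that threshold it gives convergence of every nonzero infection to the endemic state, under an explicit bound on the initial alertness.

The ingredients have precedents. The alert variables are eliminated from the \emph{equilibrium} equations in \cite[Section IV-D]{SS}. Our observation is that this elimination has constant coefficients, so it can be done along a trajectory. Integrating a combination of compartments to bound the cumulative infection is the usual device of final-size calculations \cite{KM,Arino}. In the second contribution we also use Perron vectors as weights, as in \cite{SvdD}, and a sum of absolute values as a Lyapunov function, as in compartmental theory \cite{MKO}.

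Section \ref{sec:pre} collects the background, and Section \ref{sec:model} states the model. Section \ref{sec:main} contains the proofs, and Section \ref{sec:ex} works out an example.

\section{Preliminaries and Background}\label{sec:pre}

\subsection{Graph Theory}

The contact graph has nodes $1,\dots,N$, with $N\ge2$, and may be directed. Its adjacency matrix $A=[a_{ij}]$ has $a_{ij}=1$ if $j$ can infect $i$, and $a_{ij}=0$ otherwise. The proofs apply equally to nonnegative weights. We write $\rho=\rho(A)$ for the spectral radius. The graph is strongly connected, or $A$ is irreducible, if for all $i,j$ there is $k\ge1$ with $(A^k)_{ij}>0$. Connectivity is assumed only where stated. Inequalities between vectors or matrices are entrywise, a positive vector has all entries positive, and $\one$ is the vector of ones.

\subsection{Nonnegative Matrices}

Let $\beta\ge0$ and $d>0$. If $\beta\rho<d$, the geometric series gives
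\begin{equation}\label{eq:series}
(dI-\beta A)^{-1}=\sum_{k\ge0}\frac{\beta^kA^k}{d^{k+1}}\ge0 .
\end{equation}
For any such $\beta$ and $d$, whether or not $\beta\rho<d$, the matrix $e^{(\beta A-dI)t}=e^{-dt}e^{\beta At}$ is nonnegative for $t\ge0$. By variation of constants,
\begin{equation}\label{eq:voc}
\dot x\le(\beta A-dI)x\ \Longrightarrow\ x(t)\le e^{(\beta A-dI)t}x(0),
\end{equation}
and likewise with both inequalities reversed.

Die-out below the thresholds needs nothing else. The remaining results use the Perron--Frobenius theorem \cite[Chapter 8]{HJ}: a matrix $M\ge0$ has a nonnegative eigenvector with eigenvalue $\rho(M)$. If $M$ is irreducible, then $\rho(M)$ has positive left and right eigenvectors, and no other eigenvalue has a positive eigenvector.

\subsection{N-Intertwined SIS Model}

With infection rate $\beta$ and curing rate $\delta>0$, the model of \cite{VM} is
\begin{equation}\label{eq:sis}
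\dot p_i=\beta(1-p_i)(Ap)_i-\delta p_i,\qquad i=1,\dots,N.
\end{equation}
The following fact is classical \cite{LY,VM}. We include its standard proof.

\begin{proposition}\label{prop:sis}
If $\beta\rho>\delta$, then \eqref{eq:sis} has a nonzero equilibrium in $[0,1)^N$. If the graph is strongly connected, it has one in $(0,1)^N$.
\end{proposition}

\begin{IEEEproof}
The equilibria are the fixed points of the continuous, order-preserving map $\Phi:[0,1]^N\to[0,1)^N$ given by
\[
\Phi_i(x)=\frac{\beta(Ax)_i}{\delta+\beta(Ax)_i}.
\]
Take $u\ge0$, $u\ne0$, with $Au=\rho u$, and take it positive if $A$ is irreducible. Scale it so that $\beta\rho u_i\le\beta\rho-\delta$ for all $i$. Then $\Phi(u)\ge u$, so the iterates of $u$ increase to a fixed point.
\end{IEEEproof}

\section{The SAIS Model}\label{sec:model}

Let $p_i$, $q_i$ and $s_i=1-p_i-q_i$ be the probabilities that node $i$ is infected, alert and susceptible. Each infected neighbor infects a susceptible node at rate $\beta_0$, alerts it at rate $\kappa$, and infects an alert node at rate $\beta_a$. Infected nodes become susceptible at rate $\delta$, and alertness does not fade. As in \cite{SS}, we assume $\delta,\kappa>0$ and $0\le\beta_a<\beta_0$. With $y\triangleq Ap$, the mean-field equations \cite[(13)--(14)]{SS} are
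\begin{align}
\dot p_i&=(\beta_0s_i+\beta_aq_i)\,y_i-\delta p_i,\label{eq:p}\\
\dot q_i&=(\kappa s_i-\beta_aq_i)\,y_i.\label{eq:q}
\end{align}

The state space is the compact polytope on which all $p_i,q_i,s_i\ge0$. Where one of these variables vanishes, its derivative is nonnegative: it equals $(\beta_0s_i+\beta_aq_i)y_i$, $\kappa s_iy_i$ or $\delta p_i$, respectively. The polynomial vector field thus never points outward, so solutions stay in the polytope and exist for all $t\ge0$. All initial states are taken there. Our results concern \eqref{eq:p}--\eqref{eq:q}, and not the underlying Markov process.

The infection strength is $\tau\triangleq\beta_0/\delta$. The reduced infection rate and the thresholds of \cite{SS} are
\begin{gather}
\beq\triangleq\frac{\beta_a(\beta_0+\kappa)}{\kappa+\beta_a},\\
\tau_c^1\triangleq\frac1\rho,\qquad
\tau_c^2\triangleq\frac1\rho+\frac{\kappa}{\beta_a}\Big(\frac1\rho-\frac{\beta_a}{\delta}\Big).
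\end{gather}
We set $\tau_c^1=\infty$ if $\rho=0$, and $\tau_c^2=\infty$ if $\beta_a\rho=0$.

\begin{remark}
If $\beta_a\rho>0$, then
\[
\beq\rho-\delta=\frac{\beta_a\rho\,\delta}{\kappa+\beta_a}\,(\tau-\tau_c^2).
\]
So in all cases $\tau-\tau_c^2$ has the sign of $\beq\rho-\delta$, just as $\tau-\tau_c^1$ has the sign of $\beta_0\rho-\delta$. For $\rho>0$, we have $\tau_c^1<\tau_c^2$ exactly when $\beta_a\rho<\delta$.
\end{remark}

\section{Behavioral Study of the SAIS Model}\label{sec:main}

Theorems \ref{thm:exp}, \ref{thm:main} and \ref{thm:ss} below contain Theorems 2, 3 and 4 of \cite{SS}, respectively. The main one, Theorem \ref{thm:main}, depends only on Lemma \ref{lem:id} and \eqref{eq:series}. Section \ref{sec:extra} contains additional results that are not used in these three proofs.

\subsection{An Identity between SAIS and SIS}

\begin{lemma}\label{lem:id}
Let $c\triangleq(\beta_0-\beta_a)/(\kappa+\beta_a)>0$. Every solution of \eqref{eq:p}--\eqref{eq:q} satisfies
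\begin{equation}\label{eq:id}
\dot p_i-c\,\dot q_i=\beq(1-p_i)\,y_i-\delta p_i .
\end{equation}
\end{lemma}

\begin{IEEEproof}
In $\dot p_i-c\dot q_i$, the coefficient of $s_iy_i$ is $\beta_0-c\kappa$ and that of $q_iy_i$ is $\beta_a(1+c)$. Both equal $\beq$, and $s_i+q_i=1-p_i$.
\end{IEEEproof}

Thus $p$ obeys the SIS equations with rate $\beq$, up to the forcing term $c\dot q$. Since $q_i$ is a probability, the integral of $c\dot q_i$ over any time interval is at most $c$.

\subsection{Exponential Die-Out}

\begin{theorem}\label{thm:exp}
If $\tau<\tau_c^1$, then $p(t)\to0$ exponentially from every initial state.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:p}, $\dot p\le(\beta_0A-\delta I)p$. Hence $0\le p(t)\le e^{(\beta_0A-\delta I)t}p(0)$ by \eqref{eq:voc}. The eigenvalues of $\beta_0A-\delta I$ have real part at most $\beta_0\rho-\delta<0$.
\end{IEEEproof}

\subsection{Asymptotic Die-Out}

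\begin{theorem}\label{thm:main}
If $\tau<\tau_c^2$, that is, if $\beq\rho<\delta$, then $p(t)\to0$ from every initial state. Moreover,
\begin{equation}\label{eq:bound}
\int_0^\infty p(t)\,dt\le(\delta I-\beq A)^{-1}\big(p(0)+c\one\big).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Since $p_iy_i\ge0$, \eqref{eq:id} gives $(\delta I-\beq A)p\le c\dot q-\dot p$. Integrating, and using $0\le q\le\one$ and $p\ge0$, we get
\[
(\delta I-\beq A)\int_0^Tp(t)\,dt\le p(0)+c\one .
\]
Multiply by the nonnegative inverse \eqref{eq:series} and let $T\to\infty$ to obtain \eqref{eq:bound}. Now $|\dot p_i|\le\beta_0(Ap)_i+\delta p_i$ is integrable too, so $p_i$ has a limit. That limit is zero because $p_i$ is integrable.
\end{IEEEproof}

\begin{remark}
The center manifold reduction in \cite{SS} is local around the state $p_i=0$, $q_i=\kappa/(\kappa+\beta_a)$. Theorem \ref{thm:main} also covers the natural initial condition $q(0)=0$, in which nobody is yet alert.
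\end{remark}

\begin{remark}
Lemma \ref{lem:id} involves one node at a time, so all four rates may depend on the node. Let $B=\operatorname{diag}(\beta_{eq,i})$ and $D=\operatorname{diag}(\delta_i)$. If $\rho(D^{-1}BA)<1$, then
\[
(D-BA)^{-1}=\sum_{k\ge0}(D^{-1}BA)^kD^{-1}\ge0,
\]
and the same proof gives $p(t)\to0$ from every initial state. This is the criterion of \cite[Theorem 1]{PSS}.
\end{remark}

\subsection{Persistence in the Steady State}

With $\theta\triangleq\kappa/(\kappa+\beta_a)$, equation \eqref{eq:q} reads
\begin{equation}\label{eq:q2}
\dot q_i=(\kappa+\beta_a)\,y_i\,\big(\theta(1-p_i)-q_i\big).
\end{equation}

\begin{theorem}\label{thm:ss}
A vector $p\in[0,1]^N$ is the infection vector of an SAIS equilibrium if and only if it is an equilibrium of the SIS model \eqref{eq:sis} with $\beta=\beq$. If $\tau>\tau_c^2$, there is such a vector $p^*\ne0$ in $[0,1)^N$, which can be taken positive when the graph is strongly connected.
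\end{theorem}

\begin{IEEEproof}
If $\dot p=\dot q=0$, then the right side of \eqref{eq:id} vanishes. Conversely, if it vanishes, take $q=\theta(\one-p)$. Then $\dot q=0$ by \eqref{eq:q2}, and $\dot p=0$ by \eqref{eq:id}. Proposition \ref{prop:sis} supplies $p^*$.
\end{IEEEproof}

\subsection{Outbreak and Convergence on Strongly Connected Graphs}\label{sec:extra}

The simulations in \cite{SS} show two further features: an initial outbreak above the first threshold, and convergence to the endemic state above the second. We prove both under explicit conditions on the initial state.

In this subsection the graph is strongly connected. Choose a positive $v$ with $v^TA=\rho v^T$ and $\min_iv_i=1$, and measure the infection by $z\triangleq v^Tp$. Then $p_i\le z$, $y_i\le v^Ty=\rho z$, and
\begin{equation}\label{eq:z}
\dot z=\sum_iv_i(\beta_0s_i+\beta_aq_i)\,y_i-\delta z .
\end{equation}

\begin{proposition}\label{prop:out}
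Let the graph be strongly connected, let $p(0)\ne0$, and suppose that $\gamma\triangleq\beta_0\rho\min_is_i(0)-\delta>0$. Then $z(t)\ge z(0)+\gamma^2/(2L)$ at some time $t$, where $L\triangleq\beta_0(\beta_0+\kappa)\rho^2$.
\end{proposition}

\begin{IEEEproof}
Let $Z(t)=\int_0^tz$. From $\dot s_i\ge-(\beta_0+\kappa)y_i$ we get $s_i\ge s_i(0)-(\beta_0+\kappa)\rho Z$. Then \eqref{eq:z} gives $\dot z\ge(\gamma-LZ)z$, which integrates to
\[
z\ge z(0)+\gamma Z-LZ^2/2 .
\]
Thus $\dot Z=z\ge z(0)>0$ while $Z\le\gamma/L$. So $Z$ reaches $\gamma/L$, and the claim holds at that time.
\end{IEEEproof}

If $\tau>\tau_c^1$ and $q(0)=0$, then $\gamma\to\beta_0\rho-\delta>0$ as $p(0)\to0$. Between the thresholds, an arbitrarily small nonzero infection in a population with no alert nodes therefore grows to a level that does not vanish with its initial size. It then dies out by Theorem \ref{thm:main}.

\begin{theorem}\label{thm:conv}
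Let the graph be strongly connected.
\begin{enumerate}
\item If $\tau=\tau_c^2$, then $p(t)\to0$ from every initial state.
\item If $\tau>\tau_c^2$, $p(0)\ne0$ and $q(0)\le\theta\one$, then $p(t)$ converges to the positive vector $p^*$ of Theorem \ref{thm:ss}.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Here $\beta_a>0$, since $\tau_c^2$ is finite. In case 1, put $p^*=0$. In both cases the irreducible matrix $M=\beq\operatorname{diag}(1-p_i^*)A$ satisfies $Mp^*=\delta p^*$. Also $\rho(M)=\delta$, by assumption in case 1 and because $p^*$ is positive in case 2. Choose a positive $w$ with $w^TM=\delta w^T$.

Let $\xi=p-p^*$ and $\eta=c\,(\theta(\one-p^*)-q)$. Equations \eqref{eq:q2} and \eqref{eq:id}, with $\beq+c\kappa=\beta_0$, give
\begin{align*}
\dot\eta_i&=c\kappa\,y_i\xi_i-(\kappa+\beta_a)y_i\eta_i,\\
\dot\xi_i&=(M\xi)_i-\delta\xi_i-\beta_0y_i\xi_i+(\kappa+\beta_a)y_i\eta_i .
\end{align*}
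Multiply these by $\operatorname{sgn}\eta_i$ and $\operatorname{sgn}\xi_i$ and add. Writing $|\xi|$ for the vector of absolute values, we have almost everywhere
\[
\frac{d}{dt}\big(|\xi_i|+|\eta_i|\big)\le(M|\xi|)_i-\delta|\xi_i|-\beq y_i|\xi_i| .
\]
So the nonnegative Lipschitz function $V=\sum_iw_i(|\xi_i|+|\eta_i|)$ satisfies $\dot V\le-\beq\sum_iw_iy_i|\xi_i|$ almost everywhere. Hence each $y_i|\xi_i|$ is integrable on $[0,\infty)$.

Next we replace $y_i$ by $z$. With $d=\delta+\beta_a\max_i(A\one)_i$,
\[
\dot p_i\ge\beta_a(1-p_i)y_i-\delta p_i\ge\beta_ay_i-d\,p_i .
\]
By \eqref{eq:voc} reversed, $y(t)\ge e^{-d}Ae^{\beta_aA}p(t-1)$ for $t\ge1$. Every entry of $Ae^{\beta_aA}$ is positive by strong connectivity, and $z(t)\le e^{\beta_0\rho}z(t-1)$ by \eqref{eq:z}. So there is $\varepsilon>0$ with $y_i(t)\ge\varepsilon z(t)$ for all $i$ and all $t\ge1$. Thus $z|\xi_i|$ is integrable. It is also Lipschitz, and therefore tends to zero. This settles case 1, where $z|\xi_i|\ge p_i^2$.

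In case 2 it remains to bound $z$ away from zero. By \eqref{eq:q2}, $\dot q_i\le(\kappa+\beta_a)y_i(\theta-q_i)$, so $q_i\le\theta$ at all times. Since $(\beta_0-\beta_a)\theta=c\kappa$,
\begin{align*}
\beta_0s_i+\beta_aq_i&=\beta_0(1-p_i)-(\beta_0-\beta_a)q_i\\
&\ge\beq-\beta_0z .
\end{align*}
Now \eqref{eq:z} gives $\dot z\ge(\beq\rho-\delta-\beta_0\rho z)z$, and hence
\[
z(t)\ge\min\Big\{z(0),\frac{\beq\rho-\delta}{\beta_0\rho}\Big\}>0 .
\]
It follows that $\xi\to0$.
\end{IEEEproof}

\begin{remark}\label{rem:unique}
In case 2, $p^*$ is the only nonzero steady-state infection vector, as one sees by starting at any such vector $p$ with $q=\theta(\one-p)$. Some restriction on $q(0)$ is necessary. On regular graphs with $\beta_a\rho<\delta$, a small infection in a highly alert population can die out even beyond the second threshold \cite[Theorem 4.2(b)]{JKS}.
\end{remark}

\section{A Worked Example}\label{sec:ex}

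\begin{example}
Take any connected undirected graph in which every node has degree $3$, and let $\delta=\kappa=1$ and $\beta_a=1/10$. Then $\rho=3$, $\tau_c^1=1/3$ and $\tau_c^2=8/3$.

For $\beta_0=1$, the SIS model has the endemic state $p_i=2/3$. In the SAIS model, $c=9/11$ and $\beq=2/11$, and every infection dies out. Summing \eqref{eq:bound} over the nodes shows that the infected fraction $\bar p=\frac1N\sum_ip_i$ satisfies
\[
\int_0^\infty\bar p(t)\,dt\le\frac{11\,\bar p(0)+9}{5}\le4,
\]
whatever the size of the graph.

For $\beta_0=10$, we have $\beq=1$. If $p(0)\ne0$ and $q(0)=0$, then $p_i(t)\to2/3$ for every $i$, by Theorem \ref{thm:conv} and Remark \ref{rem:unique}.
\end{example}

\section{Conclusion}

In the mean-field SAIS model, the infection probabilities obey the SIS equations with a reduced rate, up to the derivative of a bounded function. Integrating this identity proves die-out strictly below the second threshold on every graph and from every initial state. Setting the derivatives to zero gives the steady states. On strongly connected graphs, the identity also gives die-out at the threshold and, when $p(0)\ne0$ and $q(0)\le\theta\one$, convergence to the endemic state beyond it. The identity relies on infection and alerting being driven by the same neighbors. Models with a separate information network would need a further argument.

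\end{document}
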